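\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\OPT}{\mathsf{SW}_{\mathrm{opt}}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\G}{\mathcal{G}}

\title{A Worst-Case Optimal Rewardless and Non-Wasteful\\ Multi-unit Auction over a Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diffusion auction, the seller relies on buyers to invite their own competitors. We study auctions of $m$ identical items that are incentive compatible, individually rational and non-wasteful, and that pay no rewards. The known guarantee for this class is a $1/m$ fraction of a weakened welfare benchmark. For buyers who demand one item each, we determine exactly what fraction of the \emph{optimal} social welfare the class can guarantee. Our deterministic mechanism MUDAQ obtains at least a $1-\sqrt{h/m}$ fraction, where $h$ is the largest number of intermediaries who lie on all paths from the seller to a single buyer. This bound is tight whenever $m/h$ is a perfect square. Moreover, on the networks with any given bound on $h$, and on every family of networks closed under deleting edges, no mechanism in the class has a better worst-case ratio than MUDAQ, even if it is randomised and designed for that family. For multi-demand buyers with diminishing valuations, a second mechanism obtains a $1-3\sqrt{H/m}$ fraction, where $H$ counts the demands of these intermediaries; it may hand out items in excess of a buyer's demand. For $1\le H\le m/3$, its loss is optimal up to a constant factor among truthful, individually rational, rewardless mechanisms.
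\end{abstract}

\section{Introduction}

A seller in a social network usually knows only a few of the people who would like to buy from her. A \emph{diffusion auction} \cite{li2017} reaches the others by asking every participant to report both a valuation and a set of neighbours to invite. Since each invitation may bring in a rival, incentive compatibility (IC) is harder to obtain than in a classical auction. In particular, IC, individual rationality (IR), non-deficit (ND) and optimal social welfare cannot all hold, even for one item \cite{takanashi2019}. The question is therefore how much of the optimal welfare can be kept.

With $m$ items, even IC proved difficult. The first two proposals, GIDM \cite{zhao2018} and DNA-MU \cite{kawasaki2020}, can be manipulated by withholding invitations \cite{takanashi2019,liu2022}. LDM-Tree \cite{liu2022} obtains IC by selling layer by layer, given some prior information about the network. Fang, Zhang, Liu, Khoussainov and Xiao \cite{fang2023} then introduced MUDAN, which explores the network while it sells. MUDAN is IC, IR, non-wasteful (NW) and \emph{rewardless}: the seller never pays a buyer. We call a mechanism with these four properties \emph{admissible}. Fang et al.\ prove that MUDAN obtains $1/m$ of the best welfare available among the buyers it explores, and they give an instance on which this factor cannot be improved.

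Later work broadened the available designs. The exploration technique extends to combinatorial settings, with a welfare guarantee relative to the seller's neighbours \cite{fang2024}. Guo et al.\ \cite{guo2025} identified monotonicity conditions that imply IC, and repaired DNA-MU to obtain DNA-MU-R. Zhang et al.\ \cite{zhang2026} gave randomised mechanisms whose welfare guarantees use rewards, bounded valuations and an additive error. To our knowledge, no admissible mechanism was known to guarantee a positive fraction of the optimal welfare even when all buyers are within two steps of the seller. On such networks the worst-case ratio of MUDAN, LDM-Tree and DNA-MU-R is zero, however large $m$ is. See App.~\ref{app:earlier}.

\smallskip
\noindent{\bf Contribution.} We determine the worst-case welfare of admissible mechanisms. A buyer is \emph{critical} for another buyer if she lies on every path from the seller to that buyer. The \emph{depth} $h$ of a network is the largest number of buyers who are critical for a single buyer. It is smaller than the largest distance from the seller, and it is zero if no single buyer can disconnect another.

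{\bf First,} for single-demand buyers we introduce \emph{queue jumping}. Buyers join a queue in decreasing order of bids. On joining, a buyer moves forward by one place for each buyer in the queue for whom she is critical. The first $m$ buyers of the final queue win. The resulting mechanism, MUDAQ, is admissible and obtains at least $1-\sqrt{h/m}$ of the optimal welfare. It is deterministic and needs no prior information about the valuations or the network. See Section~\ref{sec:mudaq}.

{\bf Then,} we prove that MUDAQ is exactly optimal among admissible mechanisms, including randomised ones. For every family of networks with a mild closure property, we express the best worst-case ratio by a combinatorial formula and show that MUDAQ attains it. For depth at most $h$, the ratio is $1-\sqrt{h/m}$ when $m/h$ is a perfect square, $1/m$ when $h=m-1$, and zero when $h\ge m$. Some restriction on the network is thus necessary. See Section~\ref{sec:optimal}.

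{\bf Last,} we treat multi-demand buyers with diminishing valuations. Depth is replaced by the \emph{load} $H$, the largest total demand of the buyers critical for a single buyer. As in \cite{fang2023,liu2022}, NW here means that all $m$ items are handed out. See Section~\ref{sec:multi}.

In summary, we obtain:
\begin{itemize}[leftmargin=*]
\item An admissible single-demand mechanism whose welfare ratio tends to $1$ as $h/m$ tends to $0$.
\item A proof that this one mechanism has the best worst-case ratio of any admissible mechanism on every closed family of networks (Def.~\ref{def:closed}), for every $m$.
\item The optimal order $\Theta(\sqrt{H/m})$ of the relative welfare loss of admissible multi-demand mechanisms, for $1\le H\le m/3$. The lower bound holds even without NW.
\end{itemize}

\section{Model and problem formulation}\label{sec:model}

We use the model of \cite{fang2023}, starting with the single-demand case.
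\begin{itemize}[leftmargin=*]
\item A seller $s$ has $m\ge1$ identical items and a set $r_s$ of neighbours.
\item Each buyer $i$ has a private \emph{profile} $\theta_i=(v_i,r_i)$, where $v_i\ge0$ is her valuation for one item and $r_i$ is her set of neighbours. Buyers are indexed by distinct integers.
\item Buyer $i$ reports $\theta'_i=(v'_i,r'_i)$ with $v'_i\ge0$ and $r'_i\subseteq r_i$. We call $v'_i$ her \emph{bid}.
\end{itemize}
The reports $\theta'$ define a finite directed graph, with edges from $s$ to $r_s$ and from each $i$ to $r'_i$. Its part reachable from $s$ is the \emph{network} of $\theta'$. We write $N$ for the set of buyers in the network, $n=|N|$, and $E$ for its edge set.

A \emph{mechanism} reads the reports of the buyers in $N$ and gives each of them an allocation $\pi_i\in\{0,1\}$ and a payment $p_i\in\mathbb R$, with $\sum_i\pi_i\le m$. Other buyers receive and pay nothing. The \emph{utility} of $i$ is $v_i\pi_i-p_i$, the \emph{social welfare} is $\SW=\sum_i v_i\pi_i$, and the \emph{revenue} is $\sum_i p_i$. The \emph{optimal social welfare} $\OPT$ is the sum of the $\min\{m,n\}$ highest valuations. Welfare is always evaluated at truthful reports.

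\begin{definition}
A mechanism is
\begin{enumerate}[leftmargin=*]
\item \emph{IC} if reporting $\theta_i$ maximises the utility of $i$, whatever the others report;
\item \emph{IR} if reporting $\theta_i$ gives $i$ non-negative utility, whatever the others report;
\item \emph{NW} if it always allocates $\min\{m,n\}$ items;
\item \emph{rewardless} if all payments are always non-negative.
\end{enumerate}
It is \emph{admissible} if it has all four properties. It is \emph{$\alpha$-efficient} on a family $\G$ of networks if $\SW\ge\alpha\,\OPT$ for all valuations on all networks in $\G$.
\end{definition}

A rewardless mechanism is ND, that is, its revenue is non-negative. For a randomised mechanism, utilities, payments and welfare are taken in expectation, while NW must hold in every outcome.

For $i\in N$, let $O_i$ be the set of buyers who can be reached from $s$ without visiting $i$. We call them the \emph{outsiders} of $i$. The buyers in $D_i\coloneqq N\setminus(O_i\cup\{i\})$ are her \emph{dependants}, and $i$ is \emph{critical} for each of them. There is a tree rooted at $s$ in which $D_i$ is the set of proper descendants of $i$, for every $i$. This is the dominator tree \cite{lt1979}, also called the \emph{diffusion critical tree} \cite{zhao2018}. We use two immediate facts.
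\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $O_i$ does not depend on the report of $i$. If $i$ reports more neighbours, then $N$ and every set $O_j$ can only grow.
\item If $j\in D_i$, then $D_j\subseteq D_i$ and $O_i\cup\{i\}\subseteq O_j$, and $i$ is strictly closer to $s$ than $j$ is.
\end{enumerate}
The \emph{depth} of a buyer is the number of buyers critical for her. The depth of a network is the largest depth of its buyers.

\section{An optimal multi-unit diffusion auction}\label{sec:single}

\subsection{Diffusion auction by queue jumping}

\noindent{\bf Earlier mechanisms.} Write $j\succ i$, and say that $j$ is \emph{above} $i$, if $v'_j>v'_i$, or if $v'_j=v'_i$ and $j<i$. The \emph{local rank} of $i$ is
\[
\rho_i\coloneqq1+|\{j\in O_i\mid j\succ i\}|.
\]
It is the rank she would have if she invited nobody. Comparing a buyer with her outsiders is an established idea \cite{li2017,kawasaki2020,guo2025}. The difficulty is that more than $m$ buyers may have local rank at most $m$. DNA-MU-R serves such buyers in order of distance from the seller, and so it may drop the highest bidder. Serving them in order of local rank does not protect a buyer from her own invitees: a long chain of increasing high bids behind her consists entirely of buyers of local rank $1$.

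\smallskip
\noindent{\bf The queue.} We use the local rank as a point of \emph{insertion}. Start with an empty queue and process the buyers from the highest to the lowest in the order $\succ$. Insert $i$ at position $\rho_i$, moving everyone at positions $\rho_i,\rho_i+1,\ldots$ back by one place. We say that $i$ \emph{overtakes} the buyers she moves back.

When $i$ is processed, the queue consists of the buyers above her, so the insertion is well defined. She overtakes exactly as many buyers as she has dependants above her. Insertions never change the relative order of the buyers already in the queue. We write $\pos(i)$ for the final position of $i$. Building a permutation in this way is the classical decoding of an inversion table \cite[Sec.~5.1.1]{knuth}; the choice of local ranks as insertion points is what gives the incentive properties.

\subsection{The MUDAQ mechanism}\label{sec:mudaq}

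Alg.~\ref{alg:mudaq} defines MUDAQ (\emph{Multi-Unit Diffusion Auction with a Queue}), and Table~\ref{tab:run} shows a run.

\begin{algorithm}[htb]
\caption{The MUDAQ mechanism}\label{alg:mudaq}
\begin{algorithmic}[1]
\State Compute the local ranks and initialise an empty queue
\For{each $i\in N$, from the highest to the lowest in $\succ$}
\State Insert $i$ at position $\rho_i$
\EndFor
\State Allocate an item to each buyer $i$ with $\pos(i)\le m$
\State Charge each winner the infimum of the bids with which she would win, keeping $r'_i$ and the other reports fixed; charge the losers nothing
\end{algorithmic}
\end{algorithm}

\begin{table}[htb]
\centering
\caption{MUDAQ with $m=3$ on the network with edges $s\to a_t\to b_t$ for $t=1,2,3$. The winners $b_1,b_2,a_1$ pay $8,8,2$.}\label{tab:run}
\begin{tabular}{|c|c|c|l|}
\hline
Buyer & Bid & Local rank & Queue after insertion\\ \hline
$b_1$ & 10 & 1 & $b_1$\\
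$b_2$ & 9 & 2 & $b_1,b_2$\\
$b_3$ & 8 & 3 & $b_1,b_2,b_3$\\
$a_1$ & 3 & 3 & $b_1,b_2,a_1,b_3$\\
$a_2$ & 2 & 4 & $b_1,b_2,a_1,a_2,b_3$\\
$a_3$ & 1 & 5 & $b_1,b_2,a_1,a_2,a_3,b_3$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:position}
No buyer is overtaken by one of her dependants. Consequently, if $j_1\succ\cdots\succ j_t$ are the outsiders of $i$ who are below $i$, then $\pos(i)=z_t$, where
\begin{equation}\label{eq:rec}
z_0=\rho_i,\qquad z_a=z_{a-1}+\mathbf 1[\rho_{j_a}\le z_{a-1}]\quad(1\le a\le t).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $j$ is the first dependant of $i$ to overtake her, and let $c$ be the number of buyers of $O_i$ above $j$. Until $j$ is processed, only outsiders have overtaken $i$. The position of $i$ at that moment is therefore at most $\rho_i$ plus the number of her outsiders between $i$ and $j$ in the order $\succ$. This sum is $c+1$. By (F2), $O_j$ contains those $c$ buyers and also $i$, who is above $j$. Hence $\rho_j\ge c+2$, and $j$ does not overtake $i$, a contradiction. The recursion records the remaining insertions.
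\end{proof}

\begin{lemma}\label{lem:monotone}
Fix the reports of the buyers other than $i$. Then $\pos(i)$ does not increase if $i$ moves up in the order $\succ$, or if she reports more neighbours.
\end{lemma}
\begin{proof}
The map $z\mapsto z+\mathbf1[\rho\le z]$ is non-decreasing in $z$ and non-increasing in $\rho$.

{\em 1. Moving up.} It suffices to exchange $i$ with the buyer $j$ immediately above her. This changes no local rank of a buyer below both of them. If $j\in D_i$, then \eqref{eq:rec} is unchanged. If $j\in O_i$, then $z_0$ falls by one and a step for $j$ is added at the start of the recursion. After this step the value is at most the old $z_0$. The remaining steps apply the same non-decreasing maps as before.

{\em 2. Reporting more neighbours.} By (F1), neither $\rho_i$ nor the list $j_1,\ldots,j_t$ changes, and each $\rho_{j_a}$ can only increase. By induction on $a$, no $z_a$ increases.
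\end{proof}

Lemma~\ref{lem:monotone} says that the allocation is invitation-promoted monotone in the sense of Guo et al.\ \cite{guo2025}. They show that such allocations are truthful with Myerson's threshold payments \cite{myerson1981}. We include the short argument.

\begin{lemma}\label{lem:admissible}
MUDAQ is admissible.
\end{lemma}
\begin{proof}
It is NW and rewardless by construction. Fix the reports of the others, and let $\tau(r'_i)\in[0,\infty]$ be the infimum of the winning bids of $i$ when she reports $r'_i$. By Lemma~\ref{lem:monotone}, she wins with every bid above $\tau(r'_i)$, and $\tau(r_i)\le\tau(r'_i)$. She loses with every bid below $\tau(r'_i)$. Truthful reporting thus gives her utility $\max\{0,v_i-\tau(r_i)\}$, while any report $(v'_i,r'_i)$ gives her at most $\max\{0,v_i-\tau(r'_i)\}$. This proves IR and IC.
\end{proof}

\paragraph*{Social welfare.} If $n\le m$, everyone wins. In the next two lemmas we assume $n>m$. For $1\le k\le m$, let $S_k$ be the set of the $k$ highest buyers, and let $L_k$ be the number of losers in $S_k$.

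\begin{lemma}\label{lem:layers}
Let $w_1\ge\cdots\ge w_m$ be the $m$ highest valuations. Put $\delta_k=w_k-w_{k+1}$ for $k<m$, and $\delta_m=w_m$. Then $\OPT=\sum_{k=1}^m k\delta_k$ and $\SW\ge\sum_{k=1}^m(k-L_k)\delta_k$.
\end{lemma}
\begin{proof}
The valuation of a buyer $i\in S_m$ is the sum of $\delta_k$ over those $k\le m$ with $i\in S_k$. Sum this identity over $S_m$, and over the winners in $S_m$, respectively.
\end{proof}

The next lemma is the main step. It shows that many high bidders can lose only if many lower bidders are each critical for many high bidders.

\begin{lemma}\label{lem:key}
Let $1\le k\le m$ and $L\coloneqq L_k\ge1$. Then at least $m-k+L$ buyers outside $S_k$ have at least $L$ dependants in $S_k$ each.
\end{lemma}
\begin{proof}
Consider the moment at which the queue consists of $S_k$. The relative order of these buyers never changes afterwards, so their $L$ losers are the last $L$ of them. Let $x$ be the first of these losers. She now has position $k-L+1$, and she ends at position $m+1$ or later. Hence at least $m-k+L$ buyers outside $S_k$ overtake her. Call them $y_1,y_2,\ldots$ in order of insertion.

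We show by induction on $t$ that $|D_{y_t}\cap S_k|\ge L$. If some $y_u$ with $u<t$ is a dependant of $y_t$, then $D_{y_u}\subseteq D_{y_t}$ and the claim follows. Otherwise $y_1,\ldots,y_{t-1}$ are outsiders of $y_t$ who are above her. So are the buyers in $S_k\setminus D_{y_t}$. Thus
\[
\rho_{y_t}\ge1+(t-1)+k-|D_{y_t}\cap S_k|.
\]
Just before $y_t$ is inserted, $x$ has position $k-L+t$. Since $y_t$ overtakes $x$, we have $\rho_{y_t}\le k-L+t$. The two inequalities give the claim.
\end{proof}

We shall twice use the following inequality, in which the difference of the two sides is $(m-k)(1-L/k)$:
\begin{equation}\label{eq:simple}
m-k+L\ge mL/k\qquad(1\le L\le k\le m).
\end{equation}

\begin{theorem}\label{thm:mudaq}
For single-demand buyers, MUDAQ is admissible and runs in time $O((n^2+|E|)\log n)$. Moreover:
\begin{enumerate}[leftmargin=*]
\item On every network of depth $h$, and for all valuations, $\SW\ge(1-\sqrt{h/m})\,\OPT$.
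\item If $n$ distinct valuations are assigned to the buyers of a fixed network in uniformly random order, then $\mathbb E[\SW]\ge(1-\sqrt{\bar h/m})\,\OPT$, where $\bar h$ is the average depth of a buyer.
\item Its welfare and revenue are at least those of the $(m+1)$th price auction among the buyers of depth $0$, who include all neighbours of the seller.
\end{enumerate}
\end{theorem}
\begin{proof}
Admissibility is Lemma~\ref{lem:admissible}, and the running time is proved in App.~\ref{app:time}. The three statements are immediate if $n\le m$, so let $n>m$.

Let $h_k$ be the average depth of the buyers in $S_k$. There are exactly $kh_k$ pairs $(y,x)$ with $x\in D_y\cap S_k$. If $L_k\ge1$, then Lemma~\ref{lem:key} and \eqref{eq:simple} give
\[
kh_k\ge(m-k+L_k)L_k\ge mL_k^2/k.
\]
Hence $L_k\le k\sqrt{h_k/m}$ in all cases. As $h_k\le h$, Lemma~\ref{lem:layers} gives the first statement.

In the second statement the numbers $\delta_k$ are fixed and $S_k$ is a uniformly random $k$-subset of $N$. So $\mathbb E[h_k]=\bar h$, and Jensen's inequality gives $\mathbb E[L_k]\le k\sqrt{\bar h/m}$. Apply Lemma~\ref{lem:layers} again.

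For the third, let $Z$ be the set of buyers of depth $0$. Every buyer $i$ has $Z\setminus\{i\}\subseteq O_i$ and $\rho_i\le\pos(i)$. So at most $k-1$ members of $Z$ are above the buyer in position $k$. For $k\le|Z|$, her valuation is therefore at least the $k$th highest in $Z$, which compares the welfares. If $|Z|\le m$, the $(m+1)$th price auction has revenue zero. Otherwise let $c$ be its price. A buyer who changes her bid to less than $c$ has at least $m$ outsiders above her, and loses. Thus each of the $m$ winners pays at least $c$.
\end{proof}

\subsection{Optimality of MUDAQ}\label{sec:optimal}

We first identify an obstacle that every admissible mechanism faces. In a network $G$ with $n>m$ buyers, call $i$ \emph{forced} if $|D_i|\ge n-m$. Such a buyer can shrink the market to at most $m$ buyers on her own. Let $f$ be the number of forced buyers. A deepest forced buyer, if there is one, has at least $n-m$ dependants and none of them is forced. Hence $f\le m$. Define
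\[
\lambda_m(G)\coloneqq\min\Bigl\{\frac fm,\ \frac{n-m}{n-f}\Bigr\},
\]
and put $\lambda_m(G)\coloneqq0$ if $n\le m$.

\begin{lemma}\label{lem:forced}
If an admissible mechanism, possibly randomised, is $\alpha$-efficient on a network $G$ with at least one buyer, then $\alpha\le1-\lambda_m(G)$.
\end{lemma}
\begin{proof}
We may assume $n>m$. Give the forced buyers valuation $\varepsilon>0$ and the others valuation $1$. Suppose that a forced buyer $i$ reports $(0,\varnothing)$. Then only $n-|D_i|\le m$ buyers are reachable, so NW gives her an item with certainty. Her expected payment is at most $0$, by IR applied to the true profile $(0,\varnothing)$. The deviation thus gives her utility at least $\varepsilon$.

As there are no rewards, truthful reporting gives her at most $\varepsilon$ times her probability of winning. By IC, every forced buyer wins with probability $1$. Hence $\SW\le f\varepsilon+m-f$, whereas $\OPT\ge\min\{m,n-f\}$. Letting $\varepsilon\to0$ gives
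\[
\alpha\le\frac{m-f}{\min\{m,n-f\}}=1-\lambda_m(G).\qedhere
\]
\end{proof}

A large network may have no forced buyer, and MUDAQ may still lose welfare on it. We show that any such loss is matched by forced buyers in a smaller network.

Let $T$ be a tree on the same agents as $G$, directed away from $s$. We say that $T$ \emph{covers} $G$ if $i$ is an ancestor of $j$ in $T$ whenever $i$ is critical for $j$ in $G$. The diffusion critical tree covers $G$, and so does every spanning tree of $G$ directed away from $s$. A \emph{pruning} of $T$ is a subtree that contains $s$, regarded as a network in its own right.

\begin{lemma}\label{lem:pruning}
Run MUDAQ on a network $G$ with $n>m$, and let $T$ cover $G$. For every $k\le m$, some pruning $T'$ of $T$ has $\lambda_m(T')\ge L_k/k$.
\end{lemma}
\begin{proof}
We may assume $L\coloneqq L_k\ge1$. For a set $X$ of buyers, call a member of $X$ \emph{heavy} if at least $L$ of her proper descendants in $T$ belong to $X$. Start with the set $X$ that consists of $S_k$ and exactly $m-k+L$ of the buyers provided by Lemma~\ref{lem:key}. Then $|X|=m+L$. Since $T$ covers $G$, the set $X$ has at least $m-k+L$ heavy members.

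Suppose that some $x\in X$ has a parent $y$ in $T$ with $y\notin X\cup\{s\}$. Replace $x$ by $y$. Every proper descendant of $x$ is a proper descendant of $y$, so $y$ is heavy if $x$ was. Every other member of $X$ who is an ancestor of $x$ is a proper ancestor of $y$, so her number of descendants in $X$ does not fall. The number of heavy members therefore does not fall either.

Each replacement reduces the total distance of $X$ from $s$ in $T$, so the process ends. At that point $X\cup\{s\}$ spans a pruning $T'$ with $n'=m+L$ buyers. Its heavy buyers have at least $L=n'-m$ dependants in $T'$, so they are forced. Thus $T'$ has $f\ge m-k+L$ forced buyers. By \eqref{eq:simple}, $f/m\ge L/k$. Also $n'-f\le k$, so $(n'-m)/(n'-f)\ge L/k$.
\end{proof}

\begin{definition}\label{def:closed}
A family $\G$ of networks is \emph{closed} if every $G\in\G$ is covered by a tree all of whose prunings belong to $\G$.
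\end{definition}

The following families are closed.
\begin{itemize}[leftmargin=*]
\item The networks of depth at most $h$. Use the diffusion critical tree.
\item The networks in which all buyers are within a given distance of $s$. Use a breadth-first tree.
\item Any family preserved by deleting edges and discarding the buyers who become unreachable. Use any spanning tree. An example is the family of all subnetworks of one fixed graph, which models a seller who knows which ties may exist but not which ones do.
\end{itemize}

\begin{theorem}\label{thm:optimal}
Let $m\ge1$, and let $\G$ be a closed family that contains a network with at least one buyer. Put $\alpha^*\coloneqq1-\sup_{G\in\G}\lambda_m(G)$. For single-demand buyers, MUDAQ is $\alpha^*$-efficient on $\G$. No admissible mechanism, deterministic or randomised, is $\alpha$-efficient on $\G$ for any $\alpha>\alpha^*$.
\end{theorem}
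\begin{proof}
Take any valuations on $G\in\G$. If $n\le m$, then $\SW=\OPT$. Otherwise apply Lemma~\ref{lem:pruning} to the tree from Def.~\ref{def:closed}. It gives $L_k/k\le1-\alpha^*$ for every $k\le m$, so $\SW\ge\alpha^*\OPT$ by Lemma~\ref{lem:layers}. The second claim follows from Lemma~\ref{lem:forced}.
\end{proof}

\begin{corollary}\label{cor:depth}
Let $1\le h\le m$, and let $\alpha^*$ be the optimal ratio of Theorem~\ref{thm:optimal} for the networks of depth at most $h$. Then
\[
1-\sqrt{\frac hm}\ \le\ \alpha^*\ \le\ 1-\frac hm\left\lfloor\sqrt{\frac mh}\right\rfloor .
\]
The two bounds coincide if $m/h$ is a perfect square. If $h\ge m/2$, then $\alpha^*=1-h/m$.
\end{corollary}
\begin{proof}
The first inequality follows from Theorem~\ref{thm:mudaq}. For the second, put $g=\lfloor\sqrt{m/h}\rfloor$. Attach to $s$ a total of $g$ disjoint paths with $h$ buyers each. Distribute $m$ further buyers as evenly as possible as leaves below the ends of the paths. Each end receives at least $\lfloor m/g\rfloor\ge gh$ leaves. This tree has depth $h$ and $n=m+gh$ buyers. Its forced buyers are exactly the $gh$ buyers on the paths, so $\lambda_m=gh/m$.

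Now let $h\ge m/2$, so that $g=1$ and $\alpha^*\le1-h/m$. Take a network of depth at most $h$ with $n>m$. If its forced buyers lie on one path from $s$ in the diffusion critical tree, then $f\le h$, because the deepest of them has a dependant. Otherwise there are two forced buyers who have no forced dependants, and their sets of dependants are disjoint. Then $n-f\ge2(n-m)$. In either case $\lambda_m\le\max\{h/m,1/2\}=h/m$.
\end{proof}

\noindent{\bf Remark.} Lemma~\ref{lem:forced} relies on NW, so one may ask whether leaving items unsold would remove the square-root loss. It would not. Theorem~\ref{thm:lower} below shows that for $m\ge3$ every IC, IR and rewardless mechanism loses a fraction at least $1/(32\sqrt m)$ on some single-demand instance of depth at most $1$.

\section{Multi-demand multi-unit diffusion auction}\label{sec:multi}

Buyer $i$ now has diminishing marginal valuations $v_{i,1}\ge\cdots\ge v_{i,m}\ge0$, and she values $x$ items at $v_{i,1}+\cdots+v_{i,x}$. She may report any vector of this form. The optimal welfare is the sum of the $m$ highest marginal valuations. The definitions of IC, IR and rewardless are unchanged. Following \cite{fang2023,liu2022}, a mechanism is NW if it allocates all $m$ items whenever there is a buyer. This allows a buyer to receive items of marginal value zero, and our mechanism uses that freedom.

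The reported \emph{demand} $q_i$ is the number of positive entries in the report of $i$. Her \emph{bids} are the pairs $(i,a)$ with $1\le a\le q_i$. We order all bids by decreasing $v'_{i,a}$, breaking ties by smaller $i$ and then by smaller $a$. The \emph{load} of a buyer $j$ and the load of the profile are
\[
\ell_j\coloneqq\sum_{i:\,j\in D_i}q_i,\qquad H\coloneqq\max_{j\in N}\ell_j .
\]
If every demand is $1$, then $H$ is the depth. A buyer without dependants does not contribute to $H$, whatever her demand.

The proof of IC for MUDAQ does not carry over to a queue of bids. By raising a losing bid, a buyer can increase the local rank of a rival and so protect one of her other bids from being overtaken. We therefore use a different construction.

\paragraph*{The MUDAS mechanism.} In MUDAS (\emph{Multi-Unit Diffusion Auction with Slack}), a buyer faces Vickrey prices \cite{vickrey1961} against her outsiders, computed for a slightly reduced supply. Giving up a few marginal trades to secure incentives is in the spirit of McAfee's trade reduction \cite{mcafee1992}. The reduction must adapt to $H$, which is unknown and which buyers can influence. We let each buyer's supply depend only on the loads of herself and her outsiders:
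\[
\kappa(t)\coloneqq\max\{0,\ m-\lfloor3\sqrt{mt}\rfloor\},\qquad
H_i\coloneqq\max_{j\in O_i\cup\{i\}}\ell_j,\qquad k_i\coloneqq\kappa(H_i).
\]
Let $\rho_{i,a}$ be the rank of $(i,a)$ among the bids of $O_i\cup\{i\}$. That is, $\rho_{i,a}$ is $a$ plus the number of bids of $O_i$ above $(i,a)$. Let $c_{i,1}\ge c_{i,2}\ge\cdots$ be the values of the bids of $O_i$, followed by zeros. The mechanism has three steps.

\smallskip
\noindent{\bf (1).} Order the buyers by distance from $s$, breaking ties by index. The first buyer in this order who has a dependant, if there is one, is the \emph{host}.

\noindent{\bf (2).} Every buyer $i$ other than the host receives one item for each bid $(i,a)$ with $\rho_{i,a}\le k_i$, and pays $c_{i,k_i-a+1}$ for it.

\noindent{\bf (3).} All remaining items go to the host for free. If there is no host, they go for free to the buyer with the smallest index.

\smallskip
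The next lemma shows that the mechanism is feasible and that it meets the host's whole demand.

\begin{lemma}\label{lem:feasible}
Let $q$ be the demand of the host, or $0$ if there is none. For all reports, step (2) allocates at most $m-q$ items.
\end{lemma}
\begin{proof}
If $H=0$, then buyers with positive demand have no dependants. So $q=0$, every $k_i$ is $m$, and $\rho_{i,a}$ is the rank of $(i,a)$ among all bids. The claim follows.

Let $H\ge1$, so that there is a host $z$, and put $K=\kappa(H)$. Choose a buyer $u$ with $\ell_u=H$, and let $C$ be the set of buyers critical for $u$. The total demand of $C$ is $H$. Every $i\notin C$ has $u\in O_i\cup\{i\}$, and hence $k_i=K$.

{\em Case 1: $K\ge1$.} Then $3\sqrt{mH}<m$, so $H<\sqrt{mH}/3$. Put $t=\lceil\sqrt{mH}\rceil$. Let $S$ consist of the $K+t-1$ highest bids, or of all bids if there are fewer. Note that $|S|\le m$.

Consider a bid $(i,a)\notin S$ with $\rho_{i,a}\le K$. At most $K-1$ bids in $S$ belong to $O_i\cup\{i\}$, so at least $t$ of them belong to dependants of $i$. On the other hand, for each bid in $S$, the buyers critical for its owner have at most $H$ bids in total. Counting pairs, there are at most $mH/t\le\sqrt{mH}$ such bids $(i,a)$. So the buyers outside $C$ receive at most $K+2\sqrt{mH}$ items in step (2).

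The buyers in $C$ receive at most $H$ items in that step, and $q\le H$ because the host has a dependant. The number of items allocated in step (2), plus $q$, is thus an integer no larger than $K+3\sqrt{mH}$. It is therefore at most $K+\lfloor3\sqrt{mH}\rfloor=m$.

{\em Case 2: $K=0$.} Only members of $C$ receive items in step (2). If none does, the claim is clear. Otherwise let $i$ be the deepest recipient. She receives at most $k_i$ items. The other recipients are critical for her, so together they receive at most $\ell_i\le H_i$ items.

We also have $q\le H_i$. Indeed, $i\ne z$, and $i$ is not critical for $z$, since she would then precede $z$ in step (1). If $z$ is critical for $i$, then $q\le\ell_i\le H_i$. If not, the subtrees of $i$ and $z$ in the diffusion critical tree are disjoint. Any dependant $j$ of $z$ then lies in $O_i$, and $q\le\ell_j\le H_i$.

Finally, $k_i\ge1$ implies $H_i\le m$ and $k_i=m-\lfloor3\sqrt{mH_i}\rfloor\le m-3H_i$. So $k_i+2H_i\le m$.
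\end{proof}

\begin{lemma}\label{lem:host}
Fix the reports of the buyers other than $i$. If $i$ is the host under some report, then she is the host when she reports truthfully.
\end{lemma}
\begin{proof}
The choice of host does not depend on valuations. Let $G'$ be the network under a report that makes $i$ the host, and let $G\supseteq G'$ be the network when she reports $r_i$. By (F1), she has a dependant in $G$. A path from $s$ that uses an edge out of $i$ is longer than the distance from $s$ to $i$. So the same buyers precede $i$ in step (1) in both networks.

Suppose that one of them, $j$, has a dependant $u$ in $G$. If $u$ belongs to $G'$, then $j$ is critical for $u$ in $G'$ too. If not, both $i$ and $j$ are critical for $u$ in $G$, so one of them is critical for the other. Since $j$ precedes $i$, (F2) shows that $j$ is critical for $i$ in $G$, and hence in $G'$. In both cases $j$ has a dependant in $G'$, which contradicts the choice of $i$ as host.
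\end{proof}

\begin{theorem}\label{thm:mudas}
For buyers with diminishing valuations, MUDAS is admissible. On every profile of load $H$ it has $\SW\ge(1-3\sqrt{H/m})\,\OPT$.
\end{theorem}
\begin{proof}
The mechanism is feasible by Lemma~\ref{lem:feasible}. It is NW and rewardless by construction.

{\bf IC and IR:} Fix the reports of the buyers other than $i$. If truthful reporting makes $i$ the host, she receives her whole demand for free, and no report can do better. Otherwise, by Lemma~\ref{lem:host}, no report makes her the host.

In that case consider the menu that offers $x$ items, for $0\le x\le k_i$, at the price $\sum_{a=1}^x c_{i,k_i-a+1}$. Since $\rho_{i,a}$ increases with $a$, step (2) gives $i$ an entry of this menu. Its marginal prices are non-decreasing in $a$. For $a\le k_i$, she has $v'_{i,a}\ge c_{i,k_i-a+1}$ if step (2) gives her an $a$th item, and $v'_{i,a}\le c_{i,k_i-a+1}$ if it does not. So the entry she receives is a best one for her reported valuation.

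Step (3) gives her further items only if no buyer has a dependant and the total demand is less than $m$. She then ends with $m-\sum_{j\ne i}q_j$ items at price zero. This is again a best entry of her menu.

It remains to compare menus. By (F1), the numbers $c_{i,a}$ do not depend on her report. She is not critical for any $j\in O_i\cup\{i\}$, so $H_i$ does not depend on her reported valuation. When she reports more neighbours, the set of buyers critical for such a $j$ can only shrink. Hence $H_i$ can only fall and $k_i$ can only rise. The menu for $r_i$ therefore offers every quantity on the menu for $r'_i\subseteq r_i$, at no higher price. This proves IC. The entry $x=0$ gives IR.

{\bf Social welfare:} Put $K=\kappa(H)$. As $H_i\le H$, we have $k_i\ge K$ for all $i$. Each of the $K$ highest bids either belongs to the host or has $\rho_{i,a}\le K\le k_i$, so it is served. Hence $\SW\ge(K/m)\,\OPT\ge(1-3\sqrt{H/m})\,\OPT$.
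\end{proof}

Lastly, we show that the order of this loss cannot be improved, even by randomising or by leaving items unsold.

\begin{theorem}\label{thm:lower}
Let $H$ be an integer with $1\le H\le m/3$. Every IC, IR and rewardless mechanism for buyers with diminishing valuations, possibly randomised and not necessarily NW, has a profile of load at most $H$ with $\OPT>0$ and
\[
\SW\le\Bigl(1-\frac1{32}\sqrt{\frac Hm}\Bigr)\OPT .
\]
For $H=1$, the same holds in the single-demand model, on a network of depth at most $1$.
\end{theorem}
\begin{proof}
Put $g=\lfloor\sqrt{m/(3H)}\rfloor\ge1$ and $d=\lceil m/g\rceil$. The seller has a set $I$ of $2g-1$ neighbours. For $S\subseteq I$, define the profile $\theta^S$ as follows.
\begin{itemize}[leftmargin=*]
\item A buyer $i\in I\setminus S$ demands $H$ items of value $1$ each and has no neighbours.
\item A buyer $i\in S$ demands $H$ items of value $2$ each. She has one neighbour, known only to her, who demands $d$ items of value $3$ each and has no neighbours.
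\end{itemize}
Each $\theta^S$ has load at most $H$ and $0<\OPT\le3m$. For $i\in I$, let $x_i^S$ be the expected number of items that $i$ receives at $\theta^S$, counting at most $H$ items in each outcome.

Let $i\in I\setminus S$. By IR, her expected payment at $\theta^S$ is at most $x_i^S$. At the true profile $\theta^{S\cup\{i\}}$ she can produce the reports $\theta^S$, and so obtain utility at least $2x_i^S-x_i^S$. As there are no rewards, truthful reporting gives her at most $2x_i^{S\cup\{i\}}$. Thus IC implies
\begin{equation}\label{eq:half}
x_i^{S\cup\{i\}}\ge x_i^S/2 .
\end{equation}

If $|S|=g-1$, the total demand is
\[
(g-1)d+(2g-1)H\le m-m/g+3gH\le m .
\]
The optimum then serves all demands, so the loss $\OPT-\SW$ is at least $gH-\sum_{i\in I\setminus S}x_i^S$. If $|S|=g$, then $gd\ge m$ and $\OPT=3m$, so the loss is at least $\sum_{i\in S}x_i^S$.

Let $A$ be the average of $\sum_{i\in I\setminus S}x_i^S$ over the sets $S$ of size $g-1$. The set $I$ has equally many subsets of sizes $g-1$ and $g$. By \eqref{eq:half}, the average of $\sum_{i\in S}x_i^S$ over the sets of size $g$ is therefore at least $A/2$. Some profile thus has loss at least $\max\{gH-A,A/2\}\ge gH/3$. Since $g\ge\frac12\sqrt{m/(3H)}$, its relative loss is at least
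\[
\frac{gH}{9m}\ge\frac1{18\sqrt3}\sqrt{\frac Hm}\ge\frac1{32}\sqrt{\frac Hm}.
\]
For the last statement, take $H=1$ and replace the neighbour of each $i\in S$ by $d$ neighbours who each demand one item of value $3$. The argument is unchanged.
\end{proof}

\section{Conclusion and future work}

For single-demand buyers, MUDAQ attains the best worst-case welfare ratio of any admissible mechanism on every closed family of networks. The ratio is at least $1-\sqrt{h/m}$ at depth $h$, so near-optimal welfare needs neither rewards nor randomisation when the supply is large compared with the depth. For multi-demand buyers with diminishing valuations and $1\le H\le m/3$, the optimal relative loss of admissible mechanisms is $\Theta(\sqrt{H/m})$.

We leave three questions open: (1) whether the multi-demand bound can be attained without ever giving out an unwanted item while some demand is unmet; (2) how the optimal single-demand loss depends on $h$ when items may be left unsold; and (3) how much a deterministic, IC, IR, NW and ND mechanism can gain by paying rewards.

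\begin{thebibliography}{99}
\bibitem{fang2024} Y.~Fang, M.~Zhang, J.~Liu, and B.~Khoussainov. Meta-mechanisms for combinatorial auctions over social networks. arXiv:2408.04555, 2024.
\bibitem{fang2023} Y.~Fang, M.~Zhang, J.~Liu, B.~Khoussainov, and M.~Xiao. Multi-unit auction over a social network. arXiv:2302.08924, 2023.
\bibitem{guo2025} Y.~Guo, D.~Hao, B.~Li, M.~Xiao, and B.~Khoussainov. Strategyproofness and monotone allocation of auction in social networks. arXiv:2507.14472, 2025.
\bibitem{kawasaki2020} T.~Kawasaki, N.~Barrot, S.~Takanashi, T.~Todo, and M.~Yokoo. Strategy-proof and non-wasteful multi-unit auction via social network. In \emph{AAAI}, 2020.
\bibitem{knuth} D.~E. Knuth. \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}. Addison-Wesley, 2nd edition, 1998.
\bibitem{lt1979} T.~Lengauer and R.~E. Tarjan. A fast algorithm for finding dominators in a flowgraph. \emph{ACM Transactions on Programming Languages and Systems}, 1(1):121--141, 1979.
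\bibitem{li2017} B.~Li, D.~Hao, D.~Zhao, and T.~Zhou. Mechanism design in social networks. In \emph{AAAI}, pages 586--592, 2017.
\bibitem{liu2022} H.~Liu, X.~Lian, and D.~Zhao. Diffusion multi-unit auctions with diminishing marginal utility buyers. arXiv:2201.08616, 2022.
\bibitem{mcafee1992} R.~P. McAfee. A dominant strategy double auction. \emph{Journal of Economic Theory}, 56(2):434--450, 1992.
\bibitem{myerson1981} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.
\bibitem{takanashi2019} S.~Takanashi, T.~Kawasaki, T.~Todo, and M.~Yokoo. Efficiency in truthful auctions via a social network. arXiv:1904.12422, 2019.
\bibitem{vickrey1961} W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{The Journal of Finance}, 16(1):8--37, 1961.
\bibitem{zhang2026} X.~Zhang, Z.~Li, Y.~Cao, Y.~Huang, and H.~Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.
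\bibitem{zhao2018} D.~Zhao, B.~Li, J.~Xu, D.~Hao, and N.~R. Jennings. Selling multiple items via social networks. In \emph{AAMAS}, pages 68--76, 2018.
\end{thebibliography}

\appendix

\section{Earlier mechanisms at depth one}\label{app:earlier}

Let $m\ge2$, and take the network with edges $s\to a_t\to b_t$ for $1\le t\le m$. The buyers $a_t$ have distinct valuations in $[1,2]$. One buyer $b_t$ has a large valuation $M$, and the other $b_t$ have valuation $0$. For each mechanism below we place $M$ so that the winners are $a_1,\ldots,a_m$. The welfare ratio is then at most $2m/M$, which tends to $0$ as $M$ grows. MUDAQ has ratio at least $1-1/\sqrt m$ on all these instances.

\smallskip
\noindent{\bf MUDAN} \cite{fang2023} repeatedly picks a winner by priority from the $m'$ highest explored buyers who have not yet won, where $m'$ is the remaining supply. It explores the neighbours of winners and of eliminated buyers. Fix any of the deterministic priority rules of \cite{fang2023}, none of which reads valuations. If every $b_t$ has valuation $0$, the mechanism selects $a_1,\ldots,a_m$ in some order. It sells the last item before it explores the neighbour of the last winner. Give that neighbour the valuation $M$.

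\smallskip
\noindent{\bf LDM-Tree} \cite{liu2022} removes the highest-bidding children of each first-layer buyer before allocating to the first layer. Here this removes every $b_t$, so the first layer takes all items wherever $M$ is placed.

\smallskip
\noindent{\bf DNA-MU-R} \cite{guo2025} scans the buyers in breadth-first order. While items remain, it serves each buyer whose bid is at least the $m$th highest bid of her outsiders. Give $M$ to the neighbour of the lowest $a_t$. Then all of $a_1,\ldots,a_m$ pass the test.

\section{Running time of MUDAQ}\label{app:time}

The diffusion critical tree can be computed in time $O(|E|\log n)$ \cite{lt1979}. After one traversal of the tree, each test $j\in D_i$ takes constant time. All local ranks and all insertions then take time $O(n^2)$.

For a winner $i$, the position $\pos(i)$ depends on her bid only through her place in the order $\succ$. By Lemma~\ref{lem:monotone}, binary search over the $n$ places finds the lowest place at which she wins. Her payment is the bid of the buyer immediately below that place, or $0$ if there is none. In each trial, moving $i$ changes every other local rank by at most one, and each change is found in constant time. Computing $\rho_i$ and evaluating \eqref{eq:rec} take time $O(n)$. All payments are therefore found in time $O(n^2\log n)$.

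\end{document}
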